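\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ton}{T_{\rm on}}
\newcommand{\Rin}{R_{\rm in}}

\title{A short proof of the first-order response and entrainment laws\\ for waves in a neural field with synaptic depression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cortical wave can represent a moving object only if it keeps pace with it. For a Heaviside neural field with synaptic depression, Shaw and Kilpatrick derived a first-order equation for the position of a weakly stimulated wave, and from it the range of speeds at which a sequence of flashes entrains the wave. We give a shorter proof of both results. Holding the leading edge fixed lets us integrate the linearized field directly. This yields the response of nondegenerate fronts and pulses without solving an adjoint problem. The entrainment boundary then follows from a monotone bound on the distance gained per flash. As in the original, the results concern first-order dynamics, and the entrainment formulas neglect the back of a pulse and place the leading edge inside each flash. We also show that the boundary holds without the last assumption when the flashes are sufficiently wide.
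\end{abstract}

\noindent\textbf{Keywords:} neural field, synaptic depression, traveling waves, entrainment, apparent motion

\section{Introduction}

Sensory stimuli evoke waves of cortical activity whose position and timing carry information about the outside world \citep{MULLER2018}. Apparent motion is a striking example. Stationary flashes at successive locations are seen as one moving object, and propagating activity in primary visual cortex shapes the representation of such stimuli \citep{CHEMLA2019}. If the edge of a wave marks the perceived position of the object, the illusion should fail when the flashes outrun the wave.

Neural fields make this idea quantitative. With a step firing rate, activity patterns are determined by their threshold crossings \citep{AMARI1977}, which allows waves locked to a steadily moving input to be constructed explicitly \citep{FOLIAS2005}. General weak perturbations are usually treated by projection onto the null space of an adjoint operator \citep{BRESSLOFF2001,ERMENTROUT2010,KILPATRICK2012,ZIEPKE2018}. Interface equations provide a complementary description \citep{COOMBES2011,KILPATRICK2012}, recently applied to stroboscopic illusions in delay-coupled fields \citep{PARKS2026}.

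\citet{SHAW2024} carried out the adjoint calculation for a field with synaptic depression. Their main result has two parts. The first is an equation for the position of a front or pulse of natural speed $c$ under a general input of amplitude $\ep$. The second applies it to flashes of duration $\Ton$ and period $T$ that hop with mean speed $c+\Delta_c>c$. With the back of a pulse neglected and the leading edge taken to lie inside each flash, a locked state exists, and is stable, exactly when
\begin{equation}\label{boundary}
\Delta_c<\ep\,\frac{\Ton}{T}\,\frac{c}{K}.
\end{equation}
Here $K$ is a constant of the unforced wave, assumed positive. The multiplier and position of the locked state are explicit.

We prove both parts using two observations. First, translation invariance lets us assume that a perturbation vanishes at the leading edge. The linearized field can then be integrated one equation at a time, and the response law is the condition that the result does vanish there (Section~\ref{sec:response}). Second, the extra distance a wave gains from one flash increases with its lag and has supremum $\ep c\Ton/K$. Eq.~\eqref{boundary} says that this exceeds the distance $\Delta_cT$ to be made up in each period (Section~\ref{sec:entrain}). Like the original, our theorem concerns the first-order perturbation problem about a given wave. Neither treatment estimates the remainder in the nonlinear field.

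\section{Neural Field Model}

The voltage $u(x,t)$ and synaptic efficacy $q(x,t)$, for $x\in\RR$, obey
\begin{equation}\label{model}
u_t=-u+w*(qf(u))+\ep I_u,\qquad
\tau_q q_t=1-q-\beta qf(u)+\ep I_q .
\end{equation}
The second equation describes the depletion and recovery of synaptic resources \citep{TSODYKS1998}. The firing rate is the Heaviside function $f(u)=H(u-\theta)$, and $\theta,\beta,\tau_q,\ep$ are positive. The inputs are bounded and measurable. The kernel $w$ is even, continuous, bounded and integrable. We write $\gamma=1/(1+\beta)$.

\section{Traveling Wave Solutions}\label{sec:waves}

A single linear system describes both the waves and their perturbations. Fix a speed $c>0$ and an active region $(-\Delta,0)$ in the coordinate $\xi=x-ct$, with $\Delta=\infty$ for a front. Let $\chi$ be the indicator function of this region. For bounded forcing $F=(F_u,F_q)$, consider
\begin{equation}\label{frozen}
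-c\phi'+\phi=w*(\chi\psi)+F_u,\qquad
-c\tau_q\psi'+(1+\beta\chi)\psi=F_q .
\end{equation}
We solve the second equation and then the first. In each, nonzero homogeneous solutions blow up as $\xi\to+\infty$, so there is exactly one bounded solution:
\begin{subequations}\label{solution}
\begin{align}
\psi(\xi)&=\int_\xi^\infty E(\xi,\eta)F_q(\eta)\,d\eta,\qquad
E(\xi,\eta)\equiv\frac{1}{c\tau_q}\exp\Big[-\frac{1}{c\tau_q}\int_\xi^\eta(1+\beta\chi)\Big],\\
\phi(\xi)&=PF(\xi)\equiv\frac1c\int_\xi^\infty e^{(\xi-\eta)/c}\,\big[F_u+w*(\chi\psi)\big](\eta)\,d\eta .
\end{align}
\end{subequations}
Let $(U,Q)$ be the solution for $F=(0,1)$. Then $Q>0$, the functions $Q$ and $U'$ are continuous, and $U'$ and $Q'$ are bounded. This pair is a traveling wave of the unforced model when $U>\theta$ on $(-\Delta,0)$ and $U<\theta$ outside its closure. Examples are constructed by \citet{KILPATRICK2010} and \citet{SHAW2024}.

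We fix any such wave with transversal crossings, meaning $U'(0)<0$ and, for a pulse, $U'(-\Delta)>0$. We will not need its explicit profile.

\section{Wave Response Function}\label{sec:response}

\subsection{General Framework}

Write the position of the stimulated wave as $y(t)=ct+\ep\nu(t)$, and now let $\xi=x-y(t)$. Substituting $u=U(\xi)+\ep\phi(\xi,t)$ and $q=Q(\xi)+\ep\psi(\xi,t)$ into Eq.~\eqref{model} and collecting terms of order $\ep$ gives
\begin{equation}\label{first}
(\phi_t,\tau_q\psi_t)+\LL(\phi,\psi)=F,\qquad
F=\nu'\,(U',\tau_qQ')+(I_u,I_q)(\xi+y,t).
\end{equation}
Here $\LL$ is the linearization about the wave, so that $\LL(\phi,\psi)=F$ stands for
\begin{equation}\label{linear}
-c\phi'+\phi=w*(\chi\psi)+F_u+w*m,\qquad
-c\tau_q\psi'+(1+\beta\chi)\psi=F_q-\beta m,
\end{equation}
in the sense of distributions, with $\phi$ continuous and
\[
m=Qf'(U)\phi=\frac{Q(0)\phi(0)}{|U'(0)|}\,\delta(\xi)+\frac{Q(-\Delta)\phi(-\Delta)}{U'(-\Delta)}\,\delta(\xi+\Delta).
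\]
The second point mass is absent for a front.

First-order theory defines $\nu'(t)$ by the solvability condition: at each time, Eq.~\eqref{linear} must have a bounded solution for the forcing in Eq.~\eqref{first}. This is usually expressed as orthogonality to the adjoint null space. We instead determine directly when a solution exists.

\subsection{Response of Fronts and Pulses}

Differentiating the equations for $(U,Q)$ gives $\LL(U',Q')=0$. Since $U'(0)\neq0$, we may subtract a multiple of $(U',Q')$ from any bounded solution of Eq.~\eqref{linear} to arrange that
\[
\phi(0)=0 .
\]
For a front this makes $m=0$, and Eq.~\eqref{linear} becomes Eq.~\eqref{frozen}. Thus a bounded solution exists if and only if $PF(0)=0$.

For a pulse, one point mass $m=b\,\delta(\xi+\Delta)$ remains. Treat $b$ as a free number and apply Eq.~\eqref{solution}. The point mass changes $\psi$ only on $\xi<-\Delta$, where $\chi=0$, so
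\[
\phi(\xi)=PF(\xi)+\frac bc\,G(\xi+\Delta),\qquad
G(\xi)\equiv\int_0^\infty e^{-s/c}w(\xi+s)\,ds .
\]
This is a solution of the required kind exactly when $\phi(0)=0$ and $b=Q(-\Delta)\phi(-\Delta)/U'(-\Delta)$, that is, when
\[
c\,PF(0)+b\,G(\Delta)=0,\qquad c\,PF(-\Delta)=bD,\qquad
D\equiv\frac{c\,U'(-\Delta)}{Q(-\Delta)}-G(0).
\]
We assume $D\ne0$, as the pulse formula of \citet{SHAW2024} also requires. Eliminating $b$ leaves the single condition
\[
\Lambda(F)\equiv c\,\big[PF(0)+A\,PF(-\Delta)\big]=0,\qquad A\equiv G(\Delta)/D .
\]
Fronts are included by omitting every term containing $A$.

To display $\Lambda$ as a filter, we insert Eq.~\eqref{solution} and exchange the order of integration, using the evenness of $w$. All the integrals converge absolutely, and we obtain
\[
\Lambda(F)=\int_\RR v\,\big[F_u+w*(\chi\psi)\big]\,d\xi=\int_\RR (vF_u+pF_q)\,d\xi,
\]
where
\begin{equation}\label{vp}
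v(\xi)=H(\xi)e^{-\xi/c}+A\,H(\xi+\Delta)e^{-(\xi+\Delta)/c},\qquad
p(\eta)=\int_{-\infty}^{\eta}\chi(\xi)\,(w*v)(\xi)\,E(\xi,\eta)\,d\xi .
\end{equation}
Applying this to the forcing in Eq.~\eqref{first} proves the first part of the theorem.

\medskip\noindent\textbf{Theorem, part 1 (wave response).}
\emph{Consider a front, or a pulse with $D\ne0$, with speed $c>0$ and transversal crossings. For bounded $F$, Eq.~\eqref{linear} has a bounded solution if and only if $\int_\RR(vF_u+pF_q)\,d\xi=0$. If}
\[
K\equiv-\int_\RR\big(vU'+\tau_q\,pQ'\big)\,d\xi
\]
\emph{is nonzero, the first-order position of the wave therefore obeys}
\begin{equation}\label{response}
\frac{dy}{dt}=c+\frac{\ep}{K}\int_\RR\big[v(\xi)I_u(\xi+y,t)+p(\xi)I_q(\xi+y,t)\big]\,d\xi .
\end{equation}

An integrable adjoint null vector is a pair orthogonal to every solvable forcing. These forcings form the kernel of $\Lambda$, so such pairs are exactly the multiples of $(v,p)$. The adjoint null space is thus one-dimensional, and Eq.~\eqref{response} is the response equation of \citet[Section~4]{SHAW2024}, with $A$ equal to their $A_{-\Delta}$.\footnote{In their arXiv version, $K$ is defined without the minus sign but used with it. The pulse formula for $p$ there also carries an extra factor $1/c$ from an earlier scaling of $v$.}

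The argument for fronts also covers retreating fronts ($c<0$). We replace the limit $+\infty$ by $-\infty$ in Eq.~\eqref{solution}, and the condition is again $PF(0)=0$.

\subsection{Front Response to a Global Flash}

The constant $K$ can be read off from the threshold conditions. Let $(\tilde U,\tilde Q)$ solve Eq.~\eqref{frozen} with $F=(0,1)$, the same $\Delta$, and a nearby speed $\tilde c$. Then $(\tilde U-U,\tilde Q-Q)$ solves that system with forcing $(\tilde c-c)(U',\tau_qQ')$. Dividing by $\tilde c-c$ and using dominated convergence in Eq.~\eqref{solution} gives $\partial_cU=P(U',\tau_qQ')$. Hence
\[
K=-c\,\big[\partial_cU(0)+A\,\partial_cU(-\Delta)\big].
\]
For a front with $w(x)=\frac12e^{-|x|}$, we have $Q(\xi)=\gamma+(1-\gamma)e^{\xi/(c\gamma\tau_q)}$ on $\xi<0$, so the speed satisfies
\[
\theta=U(0)=\frac{1}{2(1+c)}\int_{-\infty}^0e^{\xi}Q(\xi)\,d\xi
=\frac{\gamma+c\gamma\tau_q}{2(1+c)(1+c\gamma\tau_q)}\equiv\Theta(c),
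\]
and $K=-c\,\Theta'(c)$. The speed equation is quadratic and $\Theta(\infty)=0$. When its roots are distinct, $K$ is therefore positive for the fast front. By Eq.~\eqref{response}, a spatially uniform flash $I_u$ with unit time integral advances $\nu$ by
\[
\frac cK=-\frac1{\Theta'(c)}
=\frac{2(1+c)(1+c\gamma\tau_q)^2}{2\theta(1+c\gamma\tau_q)^2-(1-\gamma)\gamma\tau_q},
\]
which is the value found by \citet[Section~4.2]{SHAW2024}.

\section{Entrainment to Moving and Flashing Stimuli}\label{sec:entrain}

We now ask when Eq.~\eqref{response} lets a wave follow a stimulus of mean speed $c+\Delta_c$. We adopt the setting of \citet[Section~5]{SHAW2024}: $\Delta_c>0$, $K>0$ and $I_q=0$, and the term containing $A$ is omitted from $v$. This omission is exact for fronts and an approximation for pulses.

While the stimulus is on, $I_u$ is the indicator of a bar $(s-\Delta_x,s)$ of width $0<\Delta_x\le\infty$. Define the lag $\ell=s-y$ and set $\kappa=\ep/K$. Integrating $v$ over the bar gives
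\begin{equation}\label{bar}
\frac{dy}{dt}=c+\kappa c\,R(\ell),\qquad
R(\ell)=e^{-\max(\ell-\Delta_x,0)/c}-e^{-\max(\ell,0)/c}.
\end{equation}
When the edge is inside the bar, $R$ equals $\Rin(\ell)\equiv1-e^{-\ell/c}$. For an infinitely wide bar, $R$ equals $R_\infty\equiv\max(\Rin,0)$.

\subsection{Persistent Motion}

If the bar stays on and $s'=c+\Delta_c$, then $\ell'=\Delta_c-\kappa cR(\ell)$. The function $R$ vanishes for $\ell\le0$, increases strictly to $1-e^{-\Delta_x/c}$ on $(0,\Delta_x)$, and decreases strictly afterwards. An asymptotically stable equilibrium $\bar\ell$ thus exists exactly when
\[
\Delta_c<\frac{\ep c}{K}\big(1-e^{-\Delta_x/c}\big),
\qquad\text{and then}\qquad
\bar\ell=-c\log\Big(1-\frac{\Delta_cK}{\ep c}\Big).
\]
The moving step is the case $\Delta_x=\infty$.

\subsection{Apparent Motion}

Now let the bar appear during $[nT,nT+\Ton]$ at the position $s=s_0+n(c+\Delta_c)T$, where $0<\Ton<T$. During a flash,
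\begin{equation}\label{flash}
\ell'=-c-\kappa c\,R(\ell).
\end{equation}
In each period the wave travels its natural distance $cT$ plus a gain $g$ from the flash. The lags at successive onsets therefore satisfy
\begin{equation}\label{map}
\ell_{n+1}=M(\ell_n)\equiv\ell_n+\Delta_cT-g(\ell_n),\qquad
g(\ell_0)\equiv\kappa c\int_0^{\Ton}R(\ell(t))\,dt,
\end{equation}
where $\ell(t)$ solves Eq.~\eqref{flash} with $\ell(0)=\ell_0$. The map of \citet{SHAW2024} is the case $R=\Rin$, in the coordinate $\Delta_x-\ell$. We treat $R=\Rin$ and $R=R_\infty$ together.

Both functions are locally Lipschitz and nondecreasing. They are nonpositive on $(-\infty,0]$ and increase strictly to $1$ on $[0,\infty)$. Solutions of Eq.~\eqref{flash} consequently exist for all $t\ge0$ and satisfy
\[
\ell_0-c(1+\kappa)t\le\ell(t)\le\max(\ell_0,0).
\]
They also depend continuously on $\ell_0$ and cannot cross. The gain therefore inherits the shape of $R$: it is continuous, is nonpositive on $(-\infty,0]$, and increases strictly to $\kappa c\Ton$ on $[0,\infty)$. It follows that the fixed point equation
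\begin{equation}\label{balance}
g(\ell^*)=\Delta_cT
\end{equation}
has a solution, necessarily unique, exactly when $\Delta_cT<\kappa c\Ton$. This is Eq.~\eqref{boundary}.

The map $M(\ell_0)=\ell(\Ton)+c\Ton+\Delta_cT$ is continuous and increasing. When $\ell^*$ exists, $M(\ell)-\ell$ has the sign of $\ell^*-\ell$, so every orbit converges monotonically to $\ell^*$. Otherwise $M(\ell)>\ell$ everywhere, and $\ell_n\to\infty$.

For $R=\Rin$, the balance in Eq.~\eqref{balance} also gives the multiplier. Since $cR'=1-R$, the variational equation of Eq.~\eqref{flash} yields
\begin{equation}\label{multiplier}
M'(\ell^*)=\exp\Big[-\kappa\int_0^{\Ton}\big(1-R(\ell(t))\big)\,dt\Big]
=\exp\Big[\frac{\Delta_cT}{c}-\frac{\ep\Ton}{K}\Big].
\end{equation}
To locate $\ell^*$, note that $e^{\ell/c}-\kappa/(1+\kappa)$ decays exponentially at rate $1+\kappa$ under Eq.~\eqref{flash}. Setting $\ell(\Ton)=\ell^*-c\Ton-\Delta_cT$ gives a linear equation for $e^{\ell^*/c}$, whence
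\begin{equation}\label{location}
\ell^*=c\log\left[\frac{\ep}{K+\ep}\cdot
\frac{e^{\Ton}-e^{-\ep\Ton/K}}{e^{-\Delta_cT/c}-e^{-\ep\Ton/K}}\right].
\end{equation}
This completes the proof of the second part.

\medskip\noindent\textbf{Theorem, part 2 (entrainment).}
\emph{Let $c,K,\ep,\Delta_c>0$ and $0<\Ton<T$, and take $R=\Rin$ or $R=R_\infty$. The map in Eq.~\eqref{map} has a fixed point if and only if Eq.~\eqref{boundary} holds. In that case the fixed point is unique, is stable, and attracts every orbit. Otherwise the lag grows without bound. For $R=\Rin$, the multiplier is given by Eq.~\eqref{multiplier} and lies in $(0,1)$, and the fixed point is given by Eq.~\eqref{location}.}

\subsection{Finite Bars and the Back of a Pulse}

The same argument shows what the two simplifications in the original setting affect. For a bar of finite width, Eq.~\eqref{bar} gives
\[
g\le\kappa c\Ton\big(1-e^{-\Delta_x/c}\big).
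\]
So Eq.~\eqref{boundary} is necessary for a fixed point at every width, but it is not sufficient for narrow bars.

Conversely, suppose Eq.~\eqref{boundary} holds and $\Delta_x$ exceeds the fixed point for $R_\infty$. The lag decreases during a flash, so the map for the finite bar agrees with the map for $R_\infty$ on $\ell_0\le\Delta_x$. Every orbit starting there converges to that fixed point, even if the edge overtakes the bar during a flash. The explicit Eqs.~\eqref{multiplier} and \eqref{location} apply to the finite bar when their orbit stays inside it, that is, when $c\Ton+\Delta_cT<\ell^*<\Delta_x$.

Finally, consider a pulse with $A>0$ and an infinitely wide bar. Keeping the full filter $v$ replaces $R$ by $R_\infty(\ell)+AR_\infty(\ell+\Delta)$. This function vanishes for $\ell\le-\Delta$ and then increases strictly to $1+A$. The proof of existence and global attraction carries over, with the right side of Eq.~\eqref{boundary} multiplied by $1+A$.

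\section{Discussion}

We have recovered the first-order response and entrainment laws of \citet{SHAW2024}, whose derivation is the only other one we know for this model. That derivation invokes the Fredholm alternative and solves the adjoint system separately for fronts and pulses. In the pulse case it relies on the expected singularity of a $2\times2$ matrix. Here the choice $\phi(0)=0$ reduces the linearized problem to the system that already defines the wave, plus one scalar unknown for a pulse. Solvability and the dimension of the adjoint null space then follow directly. Likewise, the entrainment boundary and multiplier were originally extracted from a closed-form solution of the flash equation. Here they follow from monotonicity and Eq.~\eqref{balance}, which also give global attraction.

Several ingredients are not ours. The expansion in Eq.~\eqref{first} and the flash-to-flash map are taken from \citet{SHAW2024}, and the variable $e^{\ell/c}$ used for Eq.~\eqref{location} is implicit in their solution. Reducing a Heaviside field to conditions at its crossings goes back to \citet{AMARI1977} and underlies the Evans function constructions of \citet{COOMBES2004} and \citet{FOLIAS2005}. Fixing a phase by a pointwise condition and using the order of solutions to a scalar equation are standard devices.

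We have not shown that solutions of the nonlinear field follow Eq.~\eqref{response} over long times. That would require stability and remainder estimates for a discontinuous firing rate. Here, as in the original work, the evidence for the accuracy of the first-order theory is the simulations of \citet{SHAW2024}.

\end{document}
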